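# Additive regression with a few long blocks: exact risk and the error of the Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanding an additive model in the trigonometric basis gives a design whose rows consist of $k$ independent blocks, one per covariate. When the blocks are many and short, ridge regression is known to behave as under a Gaussian design. We ask what happens when $k$ is fixed and each block has length proportional to the sample size, or infinite. The risk still converges, and its limit is determined by a fixed point equation for a probability distribution. For ordinary ridge regression, universality fails for every $k$. The discrepancy is of order $k^{-2}$, and we compute its coefficient. The analysis extends to the minimum norm interpolant in the periodic Sobolev class of any order $s>1/2$. For every $k\ge2$ its risk converges in probability to a finite positive multiple of the noise variance. This multiple is $2s-1+(2s-\frac32)\chi_sk^{-2}+o(k^{-2})$, with an explicit $\chi_s>0$.

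## 1 Introduction

Exact risk formulas for high-dimensional regression are usually derived for Gaussian covariates and transferred to other designs by universality theorems [MS22, HS23]. Lahiry and Sur [LS24] brought nonparametric regression into this framework. They observed that an additive model with $k$ covariates and $d$ basis functions per covariate is a linear model with block dependent rows. They proved universality when $kd\asymp n$ and $d=o((n/\log n)^{1/5})$.

This requires more than $n^{4/5}$ covariates. The classical additive model has a handful of covariates and a rich function class for each. What replaces the Gaussian formula there, and how far from the truth is it?

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb T^k$, where $\mathbb T=\mathbb R/\mathbb Z$. We observe $Y_i=h^*(x_i)+\xi_i$. The errors are i.i.d., centered, of variance $\sigma^2$, and independent of the design. With $e(x)=\exp(2\pi\sqrt{-1}\,x)$, the signal and the estimator are real functions of the form
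$$h(x)=\sum_{j=1}^kh_j(x^j),\qquad h_j(u)=\sum_{l\ne0}\theta_{jl}\,e(lu).$$
Given an even function $w\ge0$, called the *profile*, put $L=n/k$ and $\Lambda_l=w(l/L)/n$. We study
$$\hat h_\lambda=\arg\min_h\sum_{i=1}^n(Y_i-h(x_i))^2+\lambda\|h\|_\Lambda^2,\qquad \|h\|^2_\Lambda=\sum_{j,l}\frac{|\theta_{jl}|^2}{\Lambda_l},$$
where frequencies with $\Lambda_l=0$ are excluded. The risk, conditional on the design, is $R_n(\lambda)=E_\xi\|\hat h_\lambda-h^*\|^2_{L^2}$. Informally, we show the following.

*For fixed $k$ the risk has an exact limit, in which the effective noise level of the Gaussian theory becomes a random variable. The Gaussian formula is wrong by an explicit term of order $k^{-2}$. For Sobolev penalties and $k\ge2$, both statements remain true at $\lambda=0$.*

### 1.1 Outline of the results

Section 2 gives the two motivating examples. Section 3 introduces the fixed point equations, Section 4 states the results, and Section 5 evaluates them in closed form. Earlier work is discussed in Section 6. Section 7 contains the proofs and Section 8 some open questions. Four lemmas are proved in the Appendix.

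### 1.2 Notations

We write $f^{*3}=f*f*f$ and $\hat f(t)=\int f(\omega)e(\omega t)\,d\omega$. The semidefinite order is $\preceq$, the Wasserstein distance is $W_1$, and $\|X\|_q=(E|X|^q)^{1/q}$ for a random variable $X$. Positive constants $c,C$ may change from line to line.

## 2 Examples of designs with long blocks

### 2.1 Ridge regression on a truncated basis

The *flat profile* $w=\mathbf 1_{[-\kappa/2,\kappa/2]}$ keeps $d\sim\kappa n/k$ basis functions per covariate. Then $\hat h_\lambda$ is the ridge estimator of [LS24, Section 2.1], with the same $\lambda$ and with aspect ratio $\kappa$.

### 2.2 Additive smoothing splines

The *Sobolev profile* is $w=|\omega|^{-\alpha}$ with $\alpha=2s>1$, so each block is infinite. For integer $s$ the penalty is a multiple of $\sum_j\int(h_j^{(s)})^2$. At $\lambda=0$ we define $\hat h_0$ as the additive interpolant of smallest Sobolev norm. It does not depend on how the penalty is scaled.

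## 3 Preliminaries

### 3.1 Assumptions

Throughout, $w$ is either the Sobolev profile or a *bounded profile*. The latter means that $w$ is even, bounded, nonincreasing on $[0,\infty)$, and $0<\int w<\infty$. We approximate the Sobolev profile by the bounded profiles $w_M=(1/w+1/M)^{-1}$. Limits in $n$ are taken with $k$ fixed.

### 3.2 Reduction to a posterior variance

Let $K(x,x')=\sum_{j}\sum_{l\neq0}\Lambda_le(l(x^j-x'^j))$. Write $K$ for its Gram matrix and $K_x=(K(x,x_i))_{i\le n}$. Then $\hat h_\lambda=B_\lambda Y$, where $(B_\lambda Y)(x)=K_x^T(K+\lambda)^{-1}Y$.

This is the posterior mean in an auxiliary model with prior $h\sim N(0,\Lambda)$ and $N(0,\lambda)$ noise. Here $\Lambda$ multiplies $\theta_{jl}$ by $\Lambda_l$. The posterior covariance is
$$\Sigma_\lambda=(\Lambda^{-1}+n\hat\Gamma/\lambda)^{-1},\qquad \langle h,\hat\Gamma h\rangle=\frac1n\sum_ih(x_i)^2 .$$
Its trace is
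$$P_n(\lambda)=\operatorname{tr}\Sigma_\lambda=\operatorname{tr}\Lambda-\int K_x^T(K+\lambda)^{-1}K_x\,dx. \tag{3.1}$$
Differentiating gives $P_n'=\operatorname{tr}B_\lambda^*B_\lambda$. Hence
$$R_n(\lambda)=\|E_\xi\hat h_\lambda-h^*\|^2+\sigma^2P_n'(\lambda).\tag{3.2}$$
For the Sobolev profile $K$ is almost surely invertible, and (3.1) and (3.2) extend to $\lambda=0$.

### 3.3 Fixed point equations for the estimation risk

The Gaussian theory [DW18, CM24] predicts that $P_n(\lambda)$ tends to $p_G(\lambda)=S-\lambda$, where $S=S(\lambda)$ is the unique positive root of
$$\frac\lambda S+\int f=1,\qquad f=\frac{w}{w+S}.\tag{3.3}$$

To define the equation for finite $k$, let $t=(t_i)$ be a Poisson process of intensity $k$ on $\mathbb R$, with positive marks $v=(v_i)$. For integrable $w$ put
$$\Psi_w(t,v)=\inf_\beta\Big\{\int w(\omega)\Big|1-\sum_i\beta_ie(\omega t_i)\Big|^2d\omega+k\sum_iv_i\beta_i^2\Big\},\tag{3.4}$$
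the infimum being over finitely supported real sequences. If $Z$ is a stationary Gaussian process with covariance $\hat w$, this is the conditional variance of $Z(0)$ after each $Z(t_i)$ is observed with noise variance $kv_i$. For the Sobolev profile put $\Psi_w=\sup_M\Psi_{w_M}$.

The equation for the law of a random variable $U\ge0$ is
$$U\overset d=\Psi_w(t,v),\qquad v_i=\lambda+\frac1k\sum_{j=1}^{k-1}U_{ij},\tag{3.5}$$
where the $U_{ij}$ are independent copies of $U$, independent of $t$. We write it as $\nu=T_w\nu$.

## 4 Main result

**Theorem 4.1.** *Let $k\ge1$ and $\lambda>0$. Equation (3.5) has exactly one solution with finite mean. The function $p_k(\lambda)=EU$ is smooth, and $P_n^{(r)}(\lambda)\to p_k^{(r)}(\lambda)$ in $L^1$ for every $r\ge0$.*

**Corollary 4.1.** *Let $\lambda>0$.*

*(a) If $h^*$ is independent of the design and the noise, and $E|\theta_{jl}|^2=\varsigma^2\Lambda_l$, then*
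$$ER_n(\lambda)\to\varsigma^2p_k(\lambda)+(\sigma^2-\varsigma^2\lambda)\,p_k'(\lambda).$$

*(b) For the Sobolev profile and a fixed $h^*$ with $\sum|l|^{2s}|\theta_{jl}|^2<\infty$, we have $R_n(\lambda)\to\sigma^2p_k'(\lambda)$ in $L^1$.*

In (a) the optimal tuning is $\lambda=\sigma^2/\varsigma^2$, with limiting risk $\varsigma^2p_k(\lambda)$. The next statement therefore says that optimally tuned ridge regression is strictly worse than its Gaussian counterpart.

**Corollary 4.2.** *For the flat profile, $p_k(\lambda)>p_G(\lambda)$ for all $k\ge1$ and $\lambda>0$.*

We next remove the regularization.

**Theorem 4.2.** *Take the Sobolev profile with any $s>1/2$, and let $k\ge2$. Then $p_k$ extends smoothly to $[0,\infty)$ and $0<p_k'(0)<\infty$. For $h^*$ as in Corollary 4.1(b),*
$$R_n(0)\xrightarrow{P}\sigma^2p_k'(0).$$

The last theorem measures the error of the Gaussian formula. With $S$ and $f$ from (3.3), define
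$$D(\lambda)=S\,\frac{\int f^2f^{*3}-\big(\int f^2\big)\big(\int f\,f^{*3}\big)}{1-\int f^2}.$$

**Theorem 4.3.** *As $k\to\infty$,*
$$p_k=p_G+\frac{D}{k^2}+O(k^{-5/2}),\qquad p_k'=p_G'+\frac{D'}{k^2}+O(k^{-9/4}).$$
*The expansions are uniform on compact subsets of $(0,\infty)$, and of $[0,\infty)$ for the Sobolev profile. Moreover $D(\lambda)>0$ for every $\lambda>0$.*

**Corollary 4.3.** *Let $\gamma=\int(1+|\omega|^{2s})^{-1}d\omega$, $f_0(\omega)=(1+|\gamma\omega|^{2s})^{-1}$ and $\chi_s=\int\hat f_0^{\,4}$. The constant in Theorem 4.2 satisfies*
$$p_k'(0)=2s-1+\Big(2s-\frac32\Big)\frac{\chi_s}{k^2}+O(k^{-9/4}).$$

So for all large $k$, the additive interpolant overfits less than the Gaussian theory predicts when $s<3/4$, and more when $s>3/4$.

## 5 Illustration

### 5.1 Ridge regression on a truncated basis

Here $f=w/(1+S)$ and $\int w\,w^{*3}=2\kappa^3/3$. Using (3.3),
$$D(\lambda)=\frac{2\kappa^3\lambda}{3(1+S)^3\big((1+S)^2-\kappa\big)}.$$
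The additive model simulation of [LS24] has $\kappa=3/2$. At $\lambda=1$ this gives $S=2$ and
$$p_k(1)=1+\frac1{90k^2}+O(k^{-5/2}).$$
The leading correction is therefore very small, even for blocks far longer than the universality theorems allow.

### 5.2 Additive interpolating splines

For linear splines ($s=1$) we have $\hat f_0(t)=e^{-2|t|}$ and $\chi_1=1/4$. For cubic splines ($s=2$) we have $\hat f_0(t)=e^{-2|t|}(\cos2t+\sin2|t|)$ and $\chi_2=41/80$. Up to $O(k^{-9/4})$, the limiting risks are respectively
$$\sigma^2\Big(1+\frac1{8k^2}\Big)\qquad\text{and}\qquad\sigma^2\Big(3+\frac{41}{32k^2}\Big).$$

## 6 Related Literature

Tsuda and Imaizumi [TI24] extend universality under block dependence to blocks of size nearly $n^{1/4}$. The Marchenko–Pastur law holds for blocks of size $o(n)$ under a fourth moment condition [BVZ21]. In both results the number of blocks diverges. Recent work describes departures from universality through finitely many scalar parameters [YLTL26, ZLTL26]. Ridge regression in a linear model remains universal under the hypotheses of [YLTL26], in contrast with Corollary 4.2.

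For the flat profile each block is a random Vandermonde matrix. Limiting moments of one or several such matrices are given by sums over partitions [RD09, RD11, TW11]. The existence of a limit in that case is thus accessible by known methods, and we do not claim it as new. For tensor product bases, convergence to the Marchenko–Pastur law as the dimension grows appears in [NCV08]. We know of no earlier form of (3.5) or of Theorem 4.3.

Mallinar et al. [M+22] call overfitting *tempered* when the limiting excess risk is finite and positive. From a nonrigorous Gaussian model of the eigenfunctions they derived the value $(\alpha-1)\sigma^2$ for eigenvalue decay $i^{-\alpha}$. Rigorous versions assume independent or strongly concentrated features [CM24, CLKB24]. For actual kernels in fixed dimension there are lower bounds [RZ19, HHLS23], upper bounds that grow with $n$ [BS24], and exact formulas on a grid [BBP23]. Piecewise linear interpolation in one variable is elementary. Theorem 4.2 and Corollary 4.3 give an exact limit under random design for every smoothness, and show in what sense the predicted constant is correct.

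The tree recursion below follows the local weak convergence method [AB05, BL10]. Its cavity form was applied to Gaussian process regression on random graphs in [US13]. Our uniqueness proof adapts the scaling argument for monotone concave maps [Ya95] to a stochastic order. Closed paths are a classical obstruction to interpolation by sums of two univariate functions [BP93], and Lemma 7.4 is a quantitative random version of that idea.

## 7 Proofs

We first treat covariances of finite range, for which the model is locally a tree, and pass to general profiles by approximation. To reach $\lambda=0$ we bound the negative moments of $K$. Finally we expand (3.5) in $1/k$.

### 7.1 Auxiliary lemmas

Take even summable weights $0\le u_l\le M$. Let $Z_1,\dots,Z_m$ be independent centered Gaussian processes on $\mathbb R/L\mathbb Z$ with covariance $L^{-1}\sum_lu_le(lt/L)$. We observe
$$O_i=\sum_{j\le m}Z_j(t_i^j)+\sqrt{kv_i}\,\epsilon_i,$$
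with independent standard normal $\epsilon_i$. Let $U(z)$ be the conditional variance of $Z_1(z)$ given $O$, the locations and the marks. We use two instances, in both of which $u_l=w(l/L)\mathbf 1_{l\ne0}$ unless stated otherwise.

- In the *additive model*, $m=k$, $t_i^j=Lx_i^j$ and $v_i=\lambda$. This is the auxiliary model of Section 3.2, with $Z_j(t)=\sqrt k\,h_j(t/L)$. We write $U_n=U(0)$. By symmetry, $EU_n=EP_n$.
- In the *one-block model*, $m=1$, the locations are Poisson of intensity $k$, and the marks $v_i\ge\lambda$ are i.i.d.

**Lemma 7.1.** *The following hold with $C=C(k,\lambda,M)$.*

*(i) In either model, replacing $u$ by $u'$ changes $U(0)$ by at most $CL^{-1}\sum_l|u_l-u_l'|$ in $L^1$.*

*(ii) If $w,w'$ are even, integrable and $[0,M]$-valued, and $(v_i,v_i')$ are i.i.d. pairs in $[\lambda,\infty)^2$, then*
$$E|\Psi_w(t,v)-\Psi_{w'}(t,v')|\le C\Big(\int|w-w'|+E|v_1-v_1'|\Big).$$

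**Lemma 7.2.** *Let $\lambda>0$, and let $w\geq0$ be even and integrable, or the Sobolev profile. Then (3.5) has at most one solution with finite mean.*

**Lemma 7.3.** *For the Sobolev profile, $E\operatorname{tr}\Sigma_\lambda+nE\operatorname{tr}\Sigma_\lambda^2\le C(s,\bar\lambda)$ for all $n$, $k$ and $0<\lambda\le\bar\lambda$.*

**Lemma 7.4.** *Take the Sobolev profile, $k\ge2$, $n\ge2k$ and $0<\varepsilon\le1/100$. There is an event $F$ of probability at least $1-17\varepsilon^2$ such that, for every $q\geq1$,*
$$E\big[\mathbf 1_F\,n^{-1}\operatorname{tr}K^{-q}\big]\le C(s,q,\varepsilon).$$

We also use the error bound for numerical differentiation: for $r\ge2$,
$$|\varphi'(\lambda)|\le C_r\Big(\eta^{-1}\max_{0\le i<r}|\varphi(\lambda+i\eta)|+\eta^{r-1}\sup_{[\lambda,\lambda+r\eta]}|\varphi^{(r)}|\Big).\tag{7.1}$$

### 7.2 The limit for a fixed number of blocks

*Proof of Theorem 4.1.* Uniqueness is Lemma 7.2.

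**Step 1: Finite range.** Suppose temporarily that $w\ge0$ is even, continuous, bounded and integrable, and that $\hat w$ vanishes outside $[-R,R]$. Use $u_l=w(l/L)$ for all $l$, including $0$. For $L>2R$, Poisson summation shows that $Z_j$ has covariance $\hat w$.

The *$j$-cluster* of a location is the set of samples whose $j$th coordinate can be reached from it through sample points, in steps of length at most $R$. The values of $Z_j$ at the location and on its cluster are independent of its values at the other samples.

Generation 1 is the 1-cluster of $0$. If sample $i$ was found through coordinate $j$, its children are the other members of the $j'$-clusters of $t_i^{j'}$, for $j'\ne j$.

Fix $r$ and reveal these clusters one at a time, up to generation $r+1$. At each stage the unrevealed coordinates are independent and uniform outside the intervals already inspected. The cluster of the origin in a Poisson process is almost surely finite. By induction and Poisson approximation, the number and total length of the inspected intervals are tight. Hence, with probability $1-o(1)$, no sample or cluster is met twice, and the exploration can be coupled to a tree of independent Poisson clusters.

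On this event we bound $U_n$ from both sides. Discarding all observations outside generations $1,\dots,r$ increases it. Revealing each $Z_j$ at all samples outside the $j$-clusters that form these generations decreases it.

In both cases the tree can be integrated out from the leaves. Suppose $i$ was found through $j$, and let $U_{ij'}$ be the conditional variance of $Z_{j'}(t_i^{j'})$ given the information below $i$. Then $O_i$ amounts to an observation of $Z_j(t_i^j)$ with independent noise of variance $k\lambda+\sum_{j'\ne j}U_{ij'}$. So on the tree the two bounds have laws $T_w^r\delta_{\hat w(0)}$ and $T_w^r\delta_0$.

The map $T_w$ preserves stochastic order, so both sequences are monotone and converge on $[0,\hat w(0)]$. Their limits are fixed points by Lemma 7.1(ii), and coincide by Lemma 7.2. Thus $U_n$ converges in law to the solution of (3.5).

**Step 2: Bounded profiles.** Let $w^R$ be the Fejér mean of $w$, with Fourier transform $\hat w(t)(1-|t|/R)_+$. It satisfies the hypotheses of Step 1; call its fixed point $\nu^R$. We have $w^R\le\sup w$ and $\delta_R=\int|w-w^R|\to0$.

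Scheffé's lemma, applied to the associated step functions, gives
$$L^{-1}\sum_l\big|w(l/L)\mathbf 1_{l\ne0}-w^R(l/L)\big|\to\delta_R.$$
By Lemma 7.1(i), the law of $U_n$ is within $C\delta_R+o(1)$ of $\nu^R$ in $W_1$. It therefore converges to $\nu=\lim_R\nu^R$, and $T_w\nu=\nu$ by Lemma 7.1(ii). The same argument with a single generation shows that
$$U(0)\to\Psi_w(t,v)\quad\text{in law in the one-block model.}\tag{7.2}$$

In particular $EP_n\to p_k$. Deleting one observation increases $\Sigma_\lambda$ by a rank one operator of norm at most $\|\Lambda\|\le C/n$. The Efron–Stein inequality gives $\operatorname{Var}P_n\le C/n$, so $P_n\to p_k$ in $L^1$.

**Step 3: The Sobolev profile.** A superscript $M$ refers to $w_M$. Since $\Sigma^M_\lambda=\Sigma_\lambda(I+n\Sigma_\lambda/M)^{-1}$, we have
$$0\le P_n-P_n^M\le \frac nM\operatorname{tr}\Sigma_\lambda^2.$$
By Lemma 7.3, $P_n$ converges in $L^1$ to $p_k=\lim_Mp_k^M$, and uniformly in $k$ and $\lambda\le\bar\lambda$,
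$$p_k\le C,\qquad0\le p_k-p_k^M\le C/M.\tag{7.3}$$

As $U_n^M$ increases with $M$, the fixed points $\nu^M$ increase stochastically to a law $\nu$ with mean $p_k$. Couple the marks so that $v^M\uparrow v$. Then $\Psi_{w_M}(t,v^M)$ increases to a limit that is at most $\Psi_w(t,v)$. By Lemma 7.1(ii), this limit is at least $\Psi_{w_{M_0}}(t,v)$ for each $M_0$. Hence it equals $\Psi_w(t,v)$, and $T_w\nu=\nu$.

**Step 4: Derivatives.** The function $P_n$ is nonnegative and concave, so $\lambda P_n'\le P_n$. By (3.1),
$$|P_n^{(r)}(\lambda)|\le r!\,\lambda^{-r}P_n(\lambda).\tag{7.4}$$
Thus $EP_n\to p_k$ locally uniformly with all derivatives. Applying (7.1) successively to $P_n-EP_n$ and its derivatives completes the proof. ∎

*Proof of Corollary 4.1.* Averaged over the design, the squared bias is a bounded quadratic form in $h^*$ that is invariant under translations of $\mathbb T^k$. The functions $e(lx^j)$ are distinct characters, so the form is diagonal in this basis. In (a) we may therefore take $h^*\sim N(0,\varsigma^2\Lambda)$. In the auxiliary model the Bayes risk is $P_n$ and the noise contributes $\lambda P_n'$. So the expected squared bias is $\varsigma^2E(P_n-\lambda P_n')$.

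For (b), Cauchy–Schwarz in the norm $\|\cdot\|_\Lambda$ bounds the squared bias at $x$ by $\|h^*\|^2_\Lambda$ times the posterior variance at $x$. Hence, for all $\lambda\ge0$,
$$\|E_\xi\hat h_\lambda-h^*\|^2\le\|h^*\|_\Lambda^2P_n(\lambda)\le Cn^{1-2s}P_n(\lambda).\tag{7.5}$$
Both claims now follow from (3.2). ∎

*Proof of Corollary 4.2.* Let $Q_i\in[0,\kappa]$ be the posterior variance of $h(x_i)$ given the other observations. Taking the trace of $\Sigma_\lambda(nI+n\hat\Gamma/\lambda)=I$ and using the Sherman–Morrison formula gives
$$\frac{kd}n=EP_n+E\frac{Q_1}{\lambda+Q_1},\qquad EQ_1=EP_n+O(1/n).$$

Now $Q_1$ is the sum of the posterior covariances of $h_j(x_1^j)$ and $h_{j'}(x_1^{j'})$. The terms with $j\ne j'$ integrate to zero in each variable. So, given the other samples, the variance of $Q_1$ is at least the sum of the variances of the $k$ diagonal terms. Each diagonal term is bounded and converges in law to $U/k$. Its average over $x_1$ concentrates, by Efron–Stein as in Step 2. Thus $\liminf\operatorname{Var}Q_1\ge\operatorname{Var}(U)/k$, and strict concavity gives
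$$\kappa\le p_k+\frac{p_k}{\lambda+p_k}-c\operatorname{Var}U.$$

By (3.3), $\kappa=p_G+p_G/(\lambda+p_G)$. Hence $EU\ge p_G>0$, with strict inequality unless $U$ is constant. If $N$ Poisson points fall in $[0,\varepsilon]$, averaging them in (3.4) gives $U\le C\varepsilon^2+k(\lambda+\kappa)/N$. So $U$ takes arbitrarily small values with positive probability, and is not constant. ∎

### 7.3 Interpolation

*Proof of Theorem 4.2.* In the auxiliary model with $\lambda=1$, the noise contributes $B_1B_1^*$ to the error covariance. So $B_1B_1^*\preceq\Sigma_1$. For $r\ge1$ and all $\lambda\ge0$, (3.1) and Cauchy–Schwarz give
$$|P_n^{(r)}(\lambda)|=r!\operatorname{tr}\big[B_1^*B_1(K+1)^2(K+\lambda)^{-r-1}\big]\le4\,r!\,\big(n\operatorname{tr}\Sigma_1^2\big)^{1/2}\big(1+n^{-1}\operatorname{tr}K^{-2r-2}\big)^{1/2}.$$
By Lemmas 7.3 and 7.4, the right side is bounded in probability, uniformly in $k\ge2$ and $n\geq2k$. For $\lambda>0$ the left side has a deterministic limit. Therefore
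$$\sup_{k\ge2}\ \sup_{\lambda>0}|p_k^{(r)}(\lambda)|\le C(s,r),\tag{7.6}$$
and $p_k$ extends smoothly to $0$.

The case $r=2$ gives $\sup_{\lambda>0}|P_n'(0)-P_n'(\lambda)|/\lambda=O_P(1)$. Letting $n\to\infty$ and then $\lambda\to0$ shows that $P_n'(0)\to p_k'(0)$ in probability. The bias vanishes by (7.5), since $P_n(0)\le P_n(1)$.

Finally, in the Fourier basis the diagonal entries of $\Sigma_\lambda^{-1}$ are $\Lambda_l^{-1}+n/\lambda$. Those of $\Sigma_\lambda$ are at least their reciprocals, so $p_k(\lambda)\ge\gamma\lambda^{1-1/\alpha}$. A concave function on $[0,\infty)$ that tends to infinity has positive derivative at $0$. ∎

### 7.4 Expansion in the number of blocks

*Proof of Theorem 4.3.* Let $\lambda$ range over a compact subset of $(0,\infty)$, or over $(0,\bar\lambda]$ in the Sobolev case. All constants are uniform in this range, and $k$ is large.

Put $\tilde w=w$ for a bounded profile and $\tilde w=w_{k^3}$ for the Sobolev profile. Let $U,v$ solve (3.5) for $\tilde w$, where $v$ now denotes a single mark. Set
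$$p=EU,\qquad\bar v=Ev,\qquad a_r=Ev^{-r},\qquad a=a_1.$$
We have $p\le C$ and $p=p_k+O(k^{-3})$, using (7.3) in the Sobolev case.

**Step 1: Negative moments.** We claim that $a_{32}\le C$. For bounded profiles this follows from $v\ge\lambda$.

In the Sobolev case take a smooth $\varphi$ with $\varphi(0)=1$ and $|\varphi|\le1$, supported in an interval of length $1/8$. Apply Cauchy–Schwarz to
$$1=\Big[\varphi(0)-\sum\beta_i\varphi(t_i)\Big]+\sum\beta_i\varphi(t_i)$$
and minimize over $\beta$. This gives
$$\frac1{\Psi_{\tilde w}}\le\int\frac{|\hat\varphi|^2}{\tilde w}+\frac1k\sum_i\frac{\varphi(t_i)^2}{v_i}.$$
Let $N$ be Poisson with mean $k/8$. The arithmetic–harmonic mean inequality and Minkowski's inequality yield
$$\|1/v\|_{32}\le2\|1/U\|_{32}\le C+2\|N/k\|_{32}\|1/v\|_{32}.$$
For large $k$ we have $\|N/k\|_{32}\le1/4$. Since $\|1/v\|_{32}\le1/\lambda<\infty$, the claim follows. As $a\bar v\ge1$, both $a$ and $\bar v$ lie in $[c,C]$.

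**Step 2: Expansion of one block.** For $b>0$ let $G_b=w/(1+bw)$ and
$$m_r(b)=\int G_b^r,\qquad J(b)=\int G_b\,G_b^{*3},\qquad H(b)=\int G_b^2\,G_b^{*3}.$$
Fix $b=a$ for a bounded profile and $b=a+k^{-3}$ for the Sobolev profile, so that $G_b=(1/\tilde w+a)^{-1}$. We omit the argument when it equals this $b$.

Consider the one-block model with profile $\tilde w$ and marks distributed as $v$. Let $\mathsf G$ be the operator on $L^2(\mathbb R/L\mathbb Z)$ with Fourier multipliers $G_b(l/L)\mathbf 1_{l\ne0}$, and let $g$ be its convolution kernel. Put $\psi_t=\mathsf G^{1/2}\delta_t$ and
$$\mu=\frac1k\sum_i\frac{\delta_{t_i}}{v_i}-a\,dt,\qquad\Delta=\int\psi_t\psi_t^*\,\mu(dt).$$
The formula for a Gaussian posterior gives $U(0)=\langle\psi_0,(I+\Delta)^{-1}\psi_0\rangle$. Moreover $I+\Delta\succeq I-a\mathsf G\succeq ck^{-3}I$. Define
$$X_r=\langle\psi_0,\Delta^r\psi_0\rangle=\int g(t_1)g(t_2-t_1)\cdots g(t_r-t_{r-1})g(t_r)\,\mu^{\otimes r}(dt).$$

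The moment formula for a centered Poisson measure gives
$$EX_r=\sum_\pi I_\pi\prod_{B\in\pi}a_{|B|}k^{1-|B|}.$$
The sum is over partitions of $\{1,\dots,r\}$ without singletons. Here $I_\pi$ is the Lebesgue integral of the same product, with the variables in each part identified.

After this identification, the walk $0,t_1,\dots,t_r,0$ is a connected multigraph. In Fourier variables $I_\pi$ is a sum over its circulations, and a circulation is determined by its values off a spanning tree. Hence $0\le I_\pi\le b^{-|\pi|}g(0)^{r+1-|\pi|}\le C$ for $L\geq1$. Using also Jensen's inequality $X_r^4\le g(0)^3X_{4r}$, we obtain
$$|EX_r|\le Ck^{-\lceil r/2\rceil}\quad(r\le32),\qquad\|X_r\|_4\le Ck^{-r/2}\quad(r\le8).$$

For even $r$ and $1+x\ge ck^{-3}$ we have $x^r/(1+x)\le2x^r+Ck^3x^{r+6}$. Therefore
$$0\le U(0)-\sum_{i<r}(-1)^iX_i\le2X_r+Ck^3X_{r+6}.\tag{7.7}$$

Now let $L\to\infty$, so that Fourier sums become integrals. Then $X_0\to m_1$, $EX_1=0$, and
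$$EX_1^2\to\frac{a_2J}k,\qquad EX_2\to\frac{a_2m_1m_2}k,\qquad EX_3\to\frac{a_3m_1^2m_2}{k^2}.$$
In $EX_4$, the pairings $\{12\}\{34\}$, $\{14\}\{23\}$ and $\{13\}\{24\}$ have $I_\pi\to m_1^2m_3$, $m_1m_2^2$ and $H$ respectively.

The variable $U(0)$ is bounded uniformly in $L$, so its moments converge by (7.2). Taking $r=6$ and $r=2$ in (7.7) gives
$$p=m_1+\frac{a_2m_1m_2}k+\frac{a_2^2(m_1^2m_3+m_1m_2^2+H)-a_3m_1^2m_2}{k^2}+O(k^{-3}),\tag{7.8}$$
$$\operatorname{Var}U=\frac{a_2J}k+O(k^{-3/2}),\qquad\|U-p\|_4\le Ck^{-1/2}.\tag{7.9}$$

**Step 3: Closing the equation.** By (3.5) and (7.9), $\|v-\bar v\|_4\le C/k$ and $\operatorname{Var}v=a_2J/k^2+O(k^{-5/2})$. Hölder's inequality and Step 1 give $\|1/v-1/\bar v\|_3\le C/k$. So $a_2=a^2+O(k^{-2})$ and $a_3=a^3+O(k^{-1})$.

Expanding $1/v$ to second order, with remainder $-(v-\bar v)^3/(\bar v^3v)$, gives
$$1/\bar v=a-a^5J/k^2+O(k^{-5/2}).$$
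Let $S_k=\lambda+p=\bar v+p/k$. Since $p=m_1+a^2m_1m_2/k+O(k^{-2})$,
$$\delta:=b-\frac1{S_k}=\frac{a^2m_1}k+\frac{a^4m_1m_2-a^3m_1^2+a^5J}{k^2}+O(k^{-5/2}).$$
Taylor's formula gives $m_1(1/S_k)=m_1+\delta m_2+\delta^2m_3+O(k^{-3})$. Subtract this from (7.8). The terms of order $1/k$ cancel, as do three terms of order $1/k^2$. What remains is
$$S_k-\lambda-\int\frac{wS_k}{w+S_k}=\frac{a^4H-a^5Jm_2}{k^2}+O(k^{-5/2}).\tag{7.10}$$

The function $x\mapsto1-\lambda/x-\int w/(w+x)$ vanishes at $S$, and its derivative is bounded below on $(0,C]$. Hence $S_k=S+O(k^{-2})$ and $a,b=1/S+O(1/k)$.

The left side of (7.10) is then $(S_k-S)(1-\int f^2)+O(k^{-4})$. On the right side we may replace $a$ by $1/S$ and $G_b$ by $G_{1/S}=Sf$. This proves the expansion of $p_k$.

**Step 4: The derivative and the sign.** The function $p_k-p_G-D/k^2$ has bounded tenth derivative, by (7.4) or (7.6) and the smoothness of $S$. Applying (7.1) with $r=10$ and $\eta=k^{-1/4}$ bounds its first derivative by $Ck^{-9/4}$. In the Sobolev case both expansions extend to $\lambda=0$ by continuity.

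The functions $f$ and $f^{*3}$ are both nonincreasing in $|\omega|$. Chebyshev's association inequality for the measure $f\,d\omega$ gives
$$\Big(\int f\Big)\Big(\int f^2f^{*3}\Big)\ge\Big(\int f^2\Big)\Big(\int f\,f^{*3}\Big).$$
For $\lambda>0$ we have $\int f<1$, so $D>0$. ∎

*Proof of Corollary 4.3.* Put $y=\int f=\gamma S^{-1/\alpha}=1-\lambda/S$. Then $f(\omega)=f_0(\omega/y)$, so $\int f\,f^{*3}=\chi_sy^3$. Apply $S\partial_S$ to these two integrals and use $S\partial_Sf=f^2-f$. This gives
$$\int f^2=\Big(1-\frac1\alpha\Big)y,\qquad\int f^2f^{*3}=\Big(1-\frac3{4\alpha}\Big)\chi_sy^3.$$
By (3.3), $S'=(1-\int f^2)^{-1}$. Hence $D=\chi_sSy^3\big(1-\frac3{4\alpha}S'\big)$.

At $\lambda=0$ we have $y=1$, $y'=-1/S$, $S'=\alpha$ and $S''=-\alpha(\alpha-1)/S$. So $p_G'(0)=\alpha-1$ and
$$D'(0)=\chi_s\Big(\frac{\alpha-3}4+\frac{3(\alpha-1)}4\Big)=\Big(\alpha-\frac32\Big)\chi_s.\qquad∎$$

## 8 Discussion

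For quadratic penalties in the additive model, the error of the Gaussian formula is governed by the number of blocks, even when each block is infinite. Three questions remain open.

First, Theorem 4.2 gives convergence in probability over the design. Lemma 7.4 discards an event of small probability, so we make no claim about $ER_n(0)$.

Second, we let $n\to\infty$ before $k\to\infty$. An error bound uniform in both would connect Theorem 4.3 to the regime of [LS24].

Third, our argument uses the representation of the estimator as a Gaussian posterior mean. It does not apply to the Lasso, whose risk for fixed $k$ we do not know.

## A Proof of the Lemmas

### A.1 Concentration result

For independent random Hermitian matrices $X_i$, [Tr12, Lemma 3.4] states that
$$E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log Ee^{X_i}.$$
For $A\succeq0$ and $\theta>0$ we have $\log Ee^{-\theta A}\preceq-\theta EA+\theta^2EA^2/2$. Including one deterministic summand, we obtain for independent $A_i\succeq0$
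$$E\operatorname{tr}\exp\Big(-\theta\sum_i(A_i-EA_i)\Big)\le\operatorname{tr}\exp\Big(\frac{\theta^2}2\sum_iEA_i^2\Big).\tag{A.1}$$

### A.2 Stability and uniqueness

*Proof of Lemma 7.1.* The variance $U(z)=\min_\beta E(Z_1(z)-\beta^TO)^2$ is nondecreasing in the weights and the marks. By comparing both systems with their coordinatewise minimum, we may assume $u\le u'$ and $v\le v'$. Put $\delta=L^{-1}\sum_l(u_l'-u_l)$.

Let $\Gamma\succeq k\lambda I$ be the covariance of $O$ in the smaller system, and let $\rho(z)=\operatorname{Cov}(O,Z_1(z))$. The optimal coefficients are $\beta(z)=\Gamma^{-1}\rho(z)$. Parseval's identity and $u_l^2\le Mu_l$ give $\int\rho\rho^Tdz\preceq M\Gamma$. Hence
$$\int\beta\beta^Tdz\preceq \frac M{k\lambda}I.$$

Using the same coefficients in the larger system gives
$$0\le U'(z)-U(z)\le2\delta+2\beta(z)^T(\Gamma'-\Gamma)\beta(z).$$
The matrix $\Gamma'-\Gamma$ is positive semidefinite, with diagonal entries $m\delta+k(v_i'-v_i)$. Therefore
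$$\frac1L\int_0^L(U'-U)\,dz\le2\delta+\frac{2M}{k\lambda L}\sum_i\big(m\delta+k(v_i'-v_i)\big).$$
There are $kL$ observations on average. Taking expectations and using translation invariance proves (i).

For (ii), repeat the computation on the line with $\delta=\int(w'-w)$, keeping only the observations in $[0,L]$. The conditional variance given a growing window around $z$ decreases to the conditional variance given all observations. By stationarity and bounded convergence, the expected left side tends to $E|\Psi_{w'}(t,v')-\Psi_w(t,v)|$. ∎

*Proof of Lemma 7.2.* Write $X\prec X'$ if $E\phi(X)\le E\phi(X')$ for all continuous, nondecreasing, concave $\phi$ on $[0,\infty)$. This order is preserved by independent sums. It is antisymmetric on laws, as the functions $\min(x,b)$ show.

With finitely many points, (3.4) is nondecreasing and concave in each mark. Replacing the marks one at a time and passing to monotone limits shows that $\Psi_w$ preserves $\prec$ for i.i.d. marks. Also $\Psi_w(t,\theta v)\le\theta\Psi_w(t,v)$ for $\theta\ge1$.

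Let $U,U'$ be solutions with finite mean, and let $v,v'$ be their marks. Jensen's inequality and $v'\ge\lambda$ give $v\prec\theta v'$ for $\theta=Ev/\lambda$. Whenever $v\prec\theta v'$ with $\theta\ge1$, we obtain $U\prec\theta U'$, and therefore
$$v\prec\lambda+\theta(v'-\lambda)\prec\theta'v',\qquad\theta'-1=(\theta-1)\Big(1-\frac\lambda{Ev'}\Big).$$
The second comparison holds because $\theta'v'$ is a convex combination of $\lambda+\theta(v'-\lambda)$ and its mean.

Iterating sends $\theta$ to $1$, so $U\prec U'$. By symmetry the two laws agree. ∎

### A.3 Bounds on the posterior covariance and the Gram matrix

*Proof of Lemma 7.3.* It suffices to prove a uniform bound when only finitely many frequencies are kept, since the truncated covariances converge in trace norm. Let $N_y$ count the eigenvalues of $n\Sigma_\lambda$ that are at least $y$. From $\Sigma_\lambda\preceq\Lambda$ we get $N_y\le2ny^{-1/\alpha}$.

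Let $y\ge2\bar\lambda$. Put $\tau=2/y$, $A=(n\Lambda)^{-1}$, $W=\tau^{1/2}(A+\tau)^{-1/2}$ and $\Delta=W\hat\Gamma W-W^2$. Then $W\preceq I$ and
$$W(A+\hat\Gamma/\lambda)W\succeq W(A+\tau\hat\Gamma)W=\tau(I+\Delta).$$
Since $n\Sigma_\lambda=(A+\hat\Gamma/\lambda)^{-1}$, the min–max principle shows that $\Delta$ has at least $N_y$ eigenvalues in $(-\infty,-1/2]$.

We have $\operatorname{tr}W^2\le n\zeta$ with $\zeta=\gamma\tau^{1/\alpha}$. The matrix $W\hat\Gamma W$ has mean $W^2$ and is a sum of $n$ independent rank one matrices $A_i\succeq0$. Each has trace $n^{-1}\operatorname{tr}W^2$, because characters have modulus one. So $\sum EA_i^2\preceq\zeta W^2$.

Apply (A.1) with $\theta=\zeta^{-1/2}$ and use $E\Delta=0$:
$$E\operatorname{tr}\big(e^{-\theta\Delta}-I+\theta\Delta\big)\le\operatorname{tr}\big(e^{W^2/2}-I\big)\le n\zeta.$$
Thus $EN_y\le n\zeta/(e^{\theta/2}-1-\theta/2)\le Cny^{-3}$. Integrating the two bounds on $N_y$ against $dy$ and $y\,dy$ proves the lemma. ∎

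*Proof of Lemma 7.4.* Put $\eta=\varepsilon/n$. In each of the first two coordinates, group the samples into clusters by joining points at distance at most $\eta$. Form the bipartite multigraph whose vertices are these clusters and in which sample $i$ is an edge joining its two clusters. Let $F$ be the event that this graph is a forest. Let $N_i$ be the number of edges in the component of $i$.

**Step 1: The graph is subcritical.** Choose in each cluster a spanning tree with steps of length at most $\eta$, colored by its coordinate. If $F$ fails, counting edges shows that the union of these trees contains a cycle through $\ell\ge2$ samples. This cycle uses both colors.

Each color class of such a cycle is a union of paths, so a given colored cycle has probability at most $(2\eta)^\ell$. Hence
$$P(F^c)\le\sum_{\ell\ge2}(4\varepsilon)^\ell\le17\varepsilon^2.$$
Similarly, by Cayley's formula,
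$$P(N_i\ge m)\le\binom{n-1}{m-1}m^{m-2}(4\eta)^{m-1}\le e\,(4e\varepsilon)^{m-1}.$$
So all moments of $N_i$ are bounded.

**Step 2: A bound that is polynomial in $k$.** Write $K=\sum_jK_j$ according to coordinates, and fix $j\in\{1,2\}$. For each cluster $B$ choose a smooth $\varphi_B$ of mean zero that equals $1$ on the arc spanned by $B$ and is supported within $\eta/2$ of that arc. A plateau together with one negative bump achieves this with $\sup|\varphi_B^{(r)}|\le C_r|B|\eta^{-r}$. The supports are disjoint and have length at most $|B|\eta$.

For $\beta\in\mathbb R^n$ put
$$\beta(B)=\sum_{i\in B}\beta_i,\qquad\mathcal E=\sum_B\frac{\beta(B)^2}{|B|^3},\qquad\varphi=\sum_B\frac{\beta(B)}{|B|^3}\varphi_B.$$
Then $\sum_i\beta_i\varphi(x_i^j)=\mathcal E$. Take an integer $r\ge s$. Since $|l|^\alpha\le\eta^{-\alpha}(1+|\eta l|^{2r})$, the Fourier coefficients of $\varphi$ satisfy $\sum|l|^\alpha|\varphi_l|^2\le C\eta^{1-\alpha}\mathcal E$. Cauchy–Schwarz now gives
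$$\beta^TK_j\beta=k^{-\alpha}n^{\alpha-1}\sum_{l\ne0}|l|^{-\alpha}\Big|\sum_i\beta_ie(lx_i^j)\Big|^2\ge ck^{-\alpha}\varepsilon^{\alpha-1}\mathcal E.$$

In a tree component with $m$ edges, $\beta_i$ is a signed sum of the $\beta(B)$ over the vertices on one side of edge $i$. So $\sum_i\beta_i^2\le m^2\sum_B\beta(B)^2$ within the component, and $|B|\le m$. On $F$ it follows that
$$K\succeq ck^{-\alpha}\varepsilon^{\alpha-1}\operatorname{diag}(N_i^{-5}).$$
By Step 1,
$$E\big[\mathbf 1_F\,n^{-1}\operatorname{tr}K^{-q}\big]\le C(s,q,\varepsilon)\,k^{\alpha q}.\tag{A.2}$$

**Step 3: Uniformity in $k$.** For $1\le b\le k$ put $d=2\lfloor bL/2\rfloor\le n$ and $b'=d/L\in[b/2,b]$. Let $A_j$ be the $n\times n$ matrix with entries
$$n^{-1}\sum_{0<|l|\le d/2}e\big(l(x_i^j-x_{i'}^j)\big).$$
These matrices are independent and positive semidefinite, and $K\succeq b^{-\alpha}\sum_jA_j$. Direct computation gives
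$$\sum_jEA_j=b'I,\qquad\sum_jEA_j^2=b'\,\frac{n+d-1}n\,I\preceq2b'I.$$

By (A.1) with $\theta=1/4$, the expected fraction of eigenvalues of $\sum_jA_j$ below $b'/2$ is at most $e^{-b'/16}$. So the expected fraction of eigenvalues of $K$ below $b^{1-\alpha}/4$ is at most $e^{-b/32}$.

Integrating over $b$, the eigenvalues above $k^{1-\alpha}/4$ contribute at most $C(s,q)$ to $En^{-1}\operatorname{tr}K^{-q}$. By Cauchy–Schwarz and (A.2) with exponent $2q$, the remaining eigenvalues contribute at most $Ck^{\alpha q}e^{-k/64}$ on $F$. This is bounded in $k$. ∎
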